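# Non-differentiability of the control-to-state mapping for evolutionary shear-thickening flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the evolutionary flow of an incompressible fluid in a smooth bounded domain of dimension $d=2$ or $3$. The stress is non-degenerate and has a $C^2$ potential of growth $p>2$, with $p\ge 11/5$ if $d=3$. For every such stress we construct square-integrable controls at which the control-to-state mapping has no one-sided derivative in a certain smooth direction, not even in the sense of distributions. For $C^2$ initial velocities these controls are dense in $L^q(Q)$, $2\le q<d+2$. The state can be taken smooth outside one point, where its gradient grows at most like a power of the logarithm. Conversely, the mapping is Fréchet differentiable in $L^2(Q)$ whenever the state satisfies $\exp(|\mathrm Du|^\beta)\in L^1(Q)$ for some $\beta>p-2$.

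**Key words.** Optimal control, shear-thickening fluids, directional differentiability, non-uniqueness of adjoint states.

**Mathematics Subject Classification:** Primary 76D55, Secondary 49K40, 76A05, 35B30

## 1 Introduction

We study how the flow of a shear-thickening fluid depends on a distributed force. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The underlying control problem is to minimize

$$J(u,f)=\frac12\|u-u_d\|_{L^2(Q)}^2+\frac\gamma2\|f\|_{L^2(Q)}^2 \tag{1.1}$$

over all pairs that satisfy

$$\begin{aligned}
u_t-\operatorname{div}\sigma(\mathrm Du)+(u\cdot\nabla)u+\nabla\pi&=f,\quad \operatorname{div}u=0&&\text{in }Q,\\
u=0\ \text{ on }\Sigma,\qquad u(0)&=u_0&&\text{in }\Omega .
\end{aligned}\tag{1.2}$$

Here $\gamma>0$, and $\mathrm Du$ is the symmetric gradient. The standard example of a stress is $\sigma(D)=(1+|D|^2)^{(p-2)/2}D$. Throughout, $p>2$, and $p\ge11/5$ if $d=3$. We write $S$ for the mapping $f\mapsto u$.

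Wachsmuth and Roubíček [18] proved that $S$ is Fréchet differentiable for $d=2$, $p<4$ and suitable initial values, on a space $F^s$ of controls with more than one time derivative. Their argument depends on Kaplický's bound for $\nabla u$ in $L^\infty$ [9]. In [18, Section 5.2] they suggest that differentiability needs such a bound, and that it fails in three dimensions.

Related results have left this question open. For stationary problems, differentiability was obtained by Casas and Fernández [5] in weighted spaces and by Slawig [17] for regular flows. Kaplický and Pražák [10] treated the dependence of planar flows on the initial value. Arada [1] derived optimality conditions for (1.2) by an approximation that bypasses the differentiability of $S$; see Casas, Fernández and Yong [6] for scalar parabolic equations. Solution maps without directional derivatives are known for non-smooth evolutions, such as the sweeping processes of Brokate and Christof [2]. We know of no earlier example for (1.2), whose nonlinearity may be analytic and is strongly monotone.

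We show that $S$ is not directionally differentiable on $L^2(Q)$, the space in which [18] proves existence of optimal controls. This holds for every admissible stress, in three dimensions and also in the plane. For $u_0=0$ there are an arbitrarily small control $\bar f$ and $g,h\in C_c^\infty(Q)$ such that

$$\int_Q\frac{S(\bar f+\varepsilon h)-S(\bar f)}{\varepsilon}\cdot g\,\mathrm dx\,\mathrm dt$$

takes values above $1/2$ and below $-1/2$ for arbitrarily small $\varepsilon>0$. If $d=3$, then $\bar f$ even satisfies the conditions on the force in Kaplický's planar theorem.

We also locate the regularity on which differentiability depends. The condition $\exp(|\mathrm Du|^\beta)\in L^1(Q)$ is sufficient if $\beta>p-2$, and it is not sufficient if $\beta>0$ is small. We do not claim that $\bar f$ is optimal for (1.1), or that counterexamples exist in $F^s$.

The construction is mechanical. Where the reference flow is sheared strongly, a small perturbation has to move almost rigidly. We can therefore form wheels and rods in the fluid, and assemble a transmission that passes the energy of the perturbation to a wheel of half the size. Infinitely many transmissions carry the energy to a point and back. Each wheel contains a thin layer that locks, through the shear-thickening of the perturbation itself, once the amplitude is large enough. A perturbation of size $\varepsilon$ is thus stored at a depth determined by $\varepsilon$, and it returns with a sign determined by that depth.

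Two ingredients have precedents. Thin stiff fibres are known to produce non-local couplings in homogenization, see Camar-Eddine and Seppecher [4]. Energy can vanish into an infinite chain of collisions and reappear under time reversal, see Pérez Laraudogoitia [15]. The closest parabolic examples are due to Mooney [14]. They have bounded coefficients and blow up in $L^{2+\delta}$, but bounded coefficients exclude the concentration of energy needed here.

Section 2 collects the facts on difference quotients. The sufficient condition is Theorem 3.2. One transmission is analyzed in Section 4. Section 5 contains the main result, Theorem 5.3, and its consequences for the cost functional and the adjoint equation. Section 6 discusses the scope of the results.

## 2 Notation and preliminary results

We assume that $\sigma$ is the gradient of a $C^2$ function on $\mathbb R^{d\times d}_{\rm sym}$, that $\sigma(0)=0$, and that

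$$C_1(1+|D|^2)^{\frac{p-2}2}|\tilde D|^2\le\sigma'(D)\tilde D:\tilde D\le C_2(1+|D|^2)^{\frac{p-2}2}|\tilde D|^2 \tag{2.1}$$

for all symmetric $D,\tilde D$, with $C_1,C_2>0$. The restrictions on $p$ from Section 1 remain in force.

The closures of the solenoidal $C_c^\infty(\Omega)$ fields in $L^2$ and $W^{1,q}$ are denoted by $H$ and $V_q$, and $V=V_2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the spatial $L^2$ product and norm. Velocities are extended by zero outside $\Omega$.

### 2.1 The state equation

Let $u_0\in H$ and $f\in L^2(Q)$. By Ladyzhenskaya [11] and Lions [12], problem (1.2) has a weak solution

$$u\in C([0,T];H)\cap L^p(0,T;V_p),\qquad u_t\in L^{p'}(0,T;V_p').$$

It is unique if $p\ge(d+2)/2$; see [3] for smaller $p$. To be independent of uniqueness, we let $S$ be *any* mapping that assigns a weak solution to each $f$. All results hold for every such choice.

The linearized and the adjoint equation at a state $\bar u$ are

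$$z_t-\operatorname{div}(\sigma'(\mathrm D\bar u)\mathrm Dz)+(\bar u\cdot\nabla)z+(z\cdot\nabla)\bar u+\nabla\pi=h,\qquad z(0)=0, \tag{2.2}$$

$$-w_t-\operatorname{div}(\sigma'(\mathrm D\bar u)\mathrm Dw)-(\bar u\cdot\nabla)w+(\nabla\bar u)^\top w+\nabla\pi=g,\qquad w(T)=0. \tag{2.3}$$

A *finite-energy solution* of (2.2) is a field $z\in L^\infty(H)\cap L^2(V)$ with $|\mathrm D\bar u|^{p-2}|\mathrm Dz|^2\in L^1(Q)$ that satisfies the weak formulation for all solenoidal test fields in $C_c^\infty(\Omega\times[0,T))$. For (2.3) we use test fields in $C_c^\infty(\Omega\times(0,T])$.

### 2.2 Difference quotients

Let $\bar u$ be a weak solution for $\bar f$, and let $\varepsilon>0$. The quotient $z=(S(\bar f+\varepsilon h)-\bar u)/\varepsilon$ satisfies $z(0)=0$ and

$$z_t-\operatorname{div}(A_\varepsilon\mathrm Dz)+\operatorname{div}(\bar u\otimes z+z\otimes\bar u+\varepsilon z\otimes z)+\nabla\pi=h, \tag{2.4}$$

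where $A_\varepsilon=\int_0^1\sigma'(\mathrm D\bar u+s\varepsilon\mathrm Dz)\,\mathrm ds$. By (2.1), the eigenvalues of $A_\varepsilon$ are comparable to

$$a_\varepsilon=1+|\mathrm D\bar u|^{p-2}+|\varepsilon\mathrm Dz|^{p-2}.$$

**Lemma 2.1** *If $\nabla\bar u\in L^2(0,T;L^3(\Omega))$, then*

$$\max_t\|z(t)\|^2+\int_Qa_\varepsilon|\mathrm Dz|^2\le M_0^2\,\|h\|_{L^1(L^2)}^2. \tag{2.5}$$

*The constant $M_0$ depends only on $\sigma$, $\Omega$ and a bound for $\|\nabla\bar u\|_{L^2(L^3)}$. In particular, $\bar u=S(\bar f)$.*

Proof. Test (2.4) with $z$. The convective terms reduce to $((z\cdot\nabla)\bar u,z)$. By the inequalities of Sobolev and Korn, this is at most $C\|\nabla\bar u\|_{L^3}\|z\|\,\|\mathrm Dz\|$ in modulus. Gronwall's lemma gives (2.5), and $h=0$ gives the last claim. $\square$

**Lemma 2.2** *Let $\bar u$ be as in Lemma 2.1, let $\varepsilon_n\downarrow0$, and let $h_n\rightharpoonup h$ in $L^2(Q)$. Then a subsequence of the corresponding quotients $z_n$ converges in $L^2(Q)$ to a finite-energy solution of (2.2).*

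Proof. By (2.5), $\int_Q|\varepsilon_n\mathrm Dz_n|^p\le C\varepsilon_n^2$. Hence $a_n:=a_{\varepsilon_n}$ is bounded in $L^{p/(p-2)}(Q)$, and $A_n:=A_{\varepsilon_n}$ converges in measure to $A:=\sigma'(\mathrm D\bar u)$. Since $a_n^{-1}|A_n-A|^2\le Ca_n$, Vitali's theorem gives

$$\|(A_n-A)\mathrm Dz_n\|_{L^1(Q)}\le\|a_n^{-1/2}(A_n-A)\|_{L^2(Q)}\|a_n^{1/2}\mathrm Dz_n\|_{L^2(Q)}\to0 .$$

By (2.4), $\partial_tz_n$ is bounded in $L^1(0,T;(V\cap W^{3,2})')$. So $z_n$ is relatively compact in $L^2(Q)$ by [16, Corollary 4]. Along a subsequence $z_n\to z$ and $A^{1/2}\mathrm Dz_n\rightharpoonup A^{1/2}\mathrm Dz$ in $L^2(Q)$, and we can pass to the limit in (2.4). $\square$

## 3 Differentiability under exponential integrability

By Lemma 2.2, differentiability follows from uniqueness for (2.2). We prove uniqueness by playing an estimate of Meyers type [13] against the measure of the set where the viscosity is large. Exponential integrability has a similar role in Zhikov's work on weighted Sobolev spaces [19].

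We use one known estimate. For $1<q<\infty$, the solution of the Stokes system on $\Omega\times(0,\infty)$ with zero initial and boundary values and force $\operatorname{div}\mathcal G$ satisfies $\|\nabla v\|_{L^q}\le C(q,\Omega)\|\mathcal G\|_{L^q}$. This follows from maximal regularity [8] and the fact that the square root of the Stokes operator has domain $V_q$ [7]. For $d=2$, a version of the next lemma is in [9].

**Lemma 3.1** *There are $c_1,C>0$ with the following property for all large $K$. Let $1/q=1/2-c_1/K$, let $\mathcal G\in L^q(Q)$, and let $A$ be a measurable symmetric coefficient with eigenvalues in $[C_1,K]$. Then the solution $w\in L^2(V)$ of*

$$w_t-\operatorname{div}(A\mathrm Dw)+\nabla\pi=\operatorname{div}\mathcal G,\qquad w(0)=0,$$

*satisfies $\|\mathrm Dw\|_{L^q(Q)}\le C\|\mathcal G\|_{L^q(Q)}$.*

Proof. Put $\mathcal T\mathcal G=\mathrm Dv$, where $v\in L^2(V)$ solves $v_t-K\operatorname{div}\mathrm Dv+\nabla\pi=K\operatorname{div}\mathcal G$ and $v(0)=0$. Rescaling time shows that $\mathcal T$ is bounded on $L^q(Q)$, $2\le q\le4$, uniformly in $K$.

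On symmetric tensors its $L^2$ norm is at most $1$, by the energy identity. By the Riesz–Thorin theorem, its $L^q$ norm on symmetric tensors is at most $C^{4c_1/K}$. This is at most $1+C_1/(2K)$ if $c_1$ is small. Now $\mathrm Dw$ is the fixed point of

$$X\mapsto\mathcal T\big((A/K-\mathrm{Id})X\big)+K^{-1}\mathcal T\mathcal G .$$

This mapping is a contraction with constant $1-C_1/(2K)$ in both $L^2$ and $L^q$, which gives the claim. $\square$

**Theorem 3.2** *Let $\bar u=S(\bar f)$ satisfy $\exp(|\mathrm D\bar u|^\beta)\in L^1(Q)$ for some $\beta>p-2$. Then (2.2) has exactly one finite-energy solution $z$ for each $h\in L^2(Q)$. The mapping $S:L^2(Q)\to L^2(Q)$ is Fréchet differentiable at $\bar f$, and $S'(\bar f)h=z$.*

Proof. By Korn's inequality, $\bar u$ and $\nabla\bar u$ belong to $L^s(Q)$ for all $s<\infty$. So Lemma 2.2 gives existence.

For uniqueness, let $z$ be a finite-energy solution with $h=0$. Put $A=\sigma'(\mathrm D\bar u)$, $b=\beta/(p-2)>1$ and $Q_K=\{|A|>K\}$, where $|A|$ is the operator norm. The hypothesis implies

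$$|Q_K|\le Ce^{-cK^b},\qquad\|A\|_{L^s(Q)}\le Cs\quad(s\ge1).$$

Let $A_K=A$ outside $Q_K$ and $A_K=C_1\mathrm{Id}$ on $Q_K$. For $g\in C_c^\infty(Q)$, let $w_K$ solve (2.3) with $A_K$ in place of $A$. These solutions are bounded in $L^\infty(H)\cap L^2(V)\subset L^{10/3}(Q)$. Hence $g$ and the convective terms together have the form $\operatorname{div}\mathcal G_K$, with $\mathcal G_K$ bounded in $L^3(Q)$. After time reversal, Lemma 3.1 gives $\|\mathrm Dw_K\|_{L^q}\le C$ for $1/q=1/2-c_1/K$.

We have $z\in L^2(V)$ and $\partial_tw_K\in L^2(V')$. We also have $w_K\in L^q(V_q)$ and $z_t\in L^{q'}(V_q')$, because $A\mathrm Dz\in L^s(Q)$ for all $s<2$. Mollification in time therefore justifies testing each equation with the solution of the other. The result is

$$\Big|\int_Qz\cdot g\Big|=\Big|\int_{Q_K}(A_K-A)\mathrm Dz:\mathrm Dw_K\Big|
\le\big\||A|^{1/2}\mathrm Dz\big\|_{L^2}\,\|A\|_{L^{K/c_1}}^{1/2}\,|Q_K|^{\frac{c_1}{2K}}\,\|\mathrm Dw_K\|_{L^q}.$$

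The right-hand side is at most $CK^{1/2}e^{-cK^{b-1}}$, which tends to zero. Thus $z=0$.

The solution operator $L:h\mapsto z$ is linear. It is compact on $L^2(Q)$, since the bounds in the proof of Lemma 2.2 pass to the limit. Let $\|h_n\|_{L^2(Q)}=1$ and $\varepsilon_n\downarrow0$. Every subsequence has a further subsequence with $h_n\rightharpoonup h$, $z_n\to Lh$ and $Lh_n\to Lh$. Hence $z_n-Lh_n\to0$, which is Fréchet differentiability. $\square$

## 4 Transfer of a perturbation to the next scale

Put $x^\perp=x_1e_2-x_2e_1$ and $\nabla^\perp\psi=(\nabla\psi)^\perp$. The field $\nabla^\perp\psi$ is solenoidal in both dimensions. If $d=2$, all terms involving $x_3$ are to be omitted.

Fix $\vartheta\in(0,1/4]$. With $r_k=2^{-k}$ and, from now on, $c_k=4r_ke_1$, define the *wheel*, its *hub* and its *rim* by

$$B_k=B(c_k,r_k),\qquad H_k=B(c_k,(1-\vartheta)r_k),\qquad R_k=B_k\setminus\overline{H_k}.$$

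For $G\in\{B_k,H_k,R_k\}$, let $E_G$ be the field $1_G(x)(x-c_k)^\perp$, normalized in $L^2$. It is solenoidal in the sense of distributions. The number $\|E_{B_k}-E_{H_k}\|$ does not depend on $k$ and tends to zero with $\vartheta$.

This section concerns the wheels $B_0$ and $B_1$. For a large integer $N$ we set

$$\delta=N^{-4},\quad\eta=\delta^{6p},\quad\kappa=\eta^{\frac{6p}{p-2}},\quad\tau\in\{\kappa^4,\kappa^{4+2p}\},\quad\lambda=(\tau\eta^{d-1})^{-\frac1{p-2}}. \tag{4.1}$$

All these parameters are powers of $N$. Constants may depend on $p$, $\vartheta$ and the number $M$ in Assumption 1 below. They do not depend on $N$.

### 4.1 Steps and sweeps

*Bodies.* The three bodies are $R_0$, $B_1$ and the *frame* $F=B(-Ne_1,N)$. For a body $G$, put $G^\circ=\{x\in G:\operatorname{dist}(x,\partial G)>\delta\}$. The *clutch* is the layer $\Lambda=\{\operatorname{dist}(x,\partial H_1)\le2\kappa\}$. We also set

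$$R_1^\circ=(R_1\cap B_1^\circ)\setminus\Lambda,\qquad\mathcal B=(F^\circ\cup R_0^\circ\cup B_1^\circ)\setminus\Lambda .$$

*Rods.* Given an angle $s_*\in[0,\pi]$, put $b_0=\frac1{10}\sin s_*$ and $b_1=\frac1{10}\cos s_*$. Call $\{|x-c_i|=(1-\vartheta/2)r_i\}$ the mid-sphere of $R_i$. We use five segments in the plane $x_3=0$:

- The *drive rod* lies on the line through $c_0+b_0e_2$ and $c_1+b_1e_2$. It is the segment that joins the two mid-spheres and runs outside both.
- The four *anchors* lie on the rays from $c_0$ and $c_1$ in the directions $-2e_1\pm e_2$. Each runs from the corresponding mid-sphere to $\{x_1=-1\}$.

The rods have mutual distances at least $c>0$. Each has distance at least $c$ from $H_0$, from $H_1$, and from the body in which it does not end.

For a rod of length $\ell_1$, with endpoint $P$ and unit direction $\xi$, we use the coordinates

$$x=P+\ell\xi+n\xi^\perp+x_3e_3,\qquad x'=(n,x_3).$$

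For all five rods, $\xi_1^2-\xi_2^2\ge3/5$. We define the tubes

$$Z_\varrho=\{0<\ell<\ell_1,\ |x'|<\varrho\},\qquad Z'=Z_\eta\cap\{\vartheta/16<\ell<\ell_1-\vartheta/16\}.$$

The two *ends* of a tube are its parts with $\ell<\vartheta/8$ and with $\ell>\ell_1-\vartheta/8$. For large $N$, each end of $Z_{4\eta}$ lies in one of the sets $F^\circ$, $R_0^\circ$, $R_1^\circ$.

*The flow.* Choose the following smooth cut-off functions with values in $[0,1]$:

- $\chi$ equals $1$ on $\mathcal B$ and has compact support in $(F\cup R_0\cup B_1)\setminus\{\operatorname{dist}(x,\partial H_1)\le\kappa\}$. Its derivatives of order $j$ are $O(\kappa^{-j})$ in $\Lambda$ and $O(\delta^{-j})$ elsewhere.
- $\chi_0$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
- $\chi_1\in C_c^\infty(0,\ell_1)$ equals $1$ on $[\vartheta/16,\ell_1-\vartheta/16]$ and has derivatives of size $O(1)$.
- $\zeta\in C_c^\infty(0,1)$ equals $1$ on $[1/4,3/4]$ and is symmetric about $1/2$.

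The *step* with angle $s_*$ on the interval $I=[t_0,t_0+\tau]$ is the field

$$U=\lambda\,\zeta\Big(\frac{t-t_0}\tau\Big)\nabla^\perp\Psi,\qquad
\Psi=\delta^3\chi\,x_1x_2+\sum_{\rm rods}\chi_1(\ell)\,\chi_0(|x'|/\eta)\,n^2. \tag{4.2}$$

It vanishes outside $\operatorname{supp}\chi$ and the tubes $Z_{2\eta}$. In particular it vanishes on $H_0$, and it is supported in $\{|x|\le2N,\ x_1\le5\}$. We denote the middle half of $I$ by $I'$.

Let $s',s''\in[0,\pi]$ with $|s''-s'|=\pi/2$. Divide the interval from $s'$ to $s''$ into $N$ equal parts. The *sweep* from $s'$ to $s''$ consists of $N$ consecutive steps whose angles are the midpoints of these parts. It lasts for the time $N\tau$.

**Lemma 4.1** *Let $N$ be large. Then $|\mathrm DU|\le C\lambda$ on each $Z_{2\eta}$. For $t\in I'$,*

$$|\mathrm DU|\ge c\lambda\ \text{ on each }Z',\qquad|\mathrm DU|\ge c\delta^3\lambda\ \text{ on }\mathcal B .$$

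Proof. The tubes miss $\Lambda$ and lie in $B(0,6)$. On them, the first summand of $\Psi$ has Hessian $O(\delta)$, and the second has Hessian $O(1)$. On $Z'$ the second summand equals $n^2$, and $|\mathrm D\nabla^\perp n^2|=\sqrt2$. This proves the first two claims.

On $\mathcal B$ outside the tubes, $\Psi=\delta^3x_1x_2$. On $\mathcal B\cap Z_{2\eta}$,

$$-\xi\cdot(\mathrm D\nabla^\perp\Psi)\xi=\partial_\ell\partial_n\Psi=\delta^3(\xi_1^2-\xi_2^2)+O(\eta)\ge\delta^3/2 .\qquad\square$$

### 4.2 Test fields

Let $G_0=R_0$, and let $G_1$ be either $R_1$ or $B_1$. Put $\Gamma=1/\kappa$ in the first case and $\Gamma=1/\eta$ in the second. For $\omega\in\mathbb R^2$, define

$$W[\omega]=\omega_01_{G_0}(x-c_0)^\perp+\omega_11_{G_1}(x-c_1)^\perp .$$

The next lemma shows that this motion is compatible with the rods when $b_0\omega_0=b_1\omega_1$.

**Lemma 4.2** *For each step there is a linear mapping $\omega\mapsto\phi[\omega]$ into the solenoidal fields in $C_c^\infty(B(0,6))$ such that*

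(a) $\|\phi[\omega]-W[\omega]\|\le CN^{-2}|\omega|$ *and* $\|\nabla\phi[\omega]\|_{L^\infty}\le C\Gamma|\omega|$;

(b) $\mathrm D\phi[\omega]=0$ *on* $\operatorname{supp}\chi$;

(c) $|\mathrm D\phi[\omega]|\le C\big(|b_0\omega_0-b_1\omega_1|+\delta|\omega|\big)$ *on each* $Z_{2\eta}$.

Proof. The construction is linear in $\omega$, and we estimate for $|\omega|\le1$. Let $\theta_i(|x-c_i|)$ be a smooth cut-off that equals $1$ on $G_i$ and for $r_i\le|x-c_i|\le r_i+\delta$, and vanishes for $|x-c_i|\ge r_i+2\delta$. If $G_i$ is a rim, let it fall to zero inside the hub within distance $1/\Gamma$ of $\partial H_i$. Put

$$\psi(x)=\sum_{i=0,1}\omega_i\int_0^{|x-c_i|}\theta_i(r)\,r\,\mathrm dr .$$

Then $\nabla^\perp\psi$ satisfies (a) and (b). On the tubes $Z_{4\eta}$ we have $|\nabla^j\psi|\le C\delta^{1-j}$ for $1\le j\le4$.

We now modify $\psi$ near each rod. Let $\varphi(\ell)$ be the restriction of $\psi$ to the rod, and set

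$$\psi^*=\varphi(\ell)+\mu(\ell)\,n+\tfrac12\varphi''(\ell)\,|x'|^2 .$$

For an anchor we take $\mu=0$. For the drive rod, $\mu$ equals $\omega_ib_i\xi_1$ within distance $1/8$ of $B_i$, and a fixed cut-off interpolates between these two values. Thus $|\mu'|+|\mu''|\le C|b_0\omega_0-b_1\omega_1|$.

We claim that $\psi^*=\psi$ at all points of $Z_{4\eta}$ that belong to a body. Near $F$, the function $\psi$ is constant and $\mu=0$. For $x\in R_i\cap Z_{4\eta}$, let $x^\flat$ be the projection of $x$ onto the rod. Near both points, $\psi=\frac12\omega_i|\cdot-c_i|^2+\text{const}$, and

$$|x-c_i|^2=|x^\flat-c_i|^2+2n\,(x^\flat-c_i)\cdot\xi^\perp+|x'|^2 .$$

Here $(x^\flat-c_i)\cdot\xi^\perp$ equals $0$ for an anchor and $b_i\xi_1$ for the drive rod, while $\varphi''=\omega_i$. This proves the claim. Consequently

$$\phi[\omega]=\nabla^\perp\Big(\psi+\sum_{\rm rods}1_{Z_{4\eta}}\,\chi_0\big(|x'|/(2\eta)\big)(\psi^*-\psi)\Big)$$

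is smooth and satisfies (b).

On $Z_{4\eta}$, the function $\psi^*-\psi$ is $O(\eta)$, its gradient is $O(1)$, and its Hessian is $O(1/\delta)$. So the correction of the velocity is $O(1)$ on a set of measure $O(\eta^{d-1})$, and its gradient is $O(1/\eta)$. This gives (a).

On $Z_{2\eta}$ we have $\phi[\omega]=\nabla^\perp\psi^*$. In the coordinates of the rod, the entries of its symmetric gradient are multiples of

$$\partial_\ell\partial_n\psi^*=\mu'+\varphi'''n,\qquad(\partial_\ell^2-\partial_n^2)\psi^*=\mu''n+\tfrac12\varphi''''|x'|^2,$$

$$\partial_3\partial_\ell\psi^*=\varphi'''x_3,\qquad\partial_3\partial_n\psi^*=0 .$$

Since $\eta\le\delta^3$, (c) follows. $\square$

### 4.3 The transfer estimate

We isolate the properties of a rescaled difference quotient that will be needed.

**Assumption 1** *On a compact time interval, $z\in C(L^2(\mathbb R^d))\cap L^2(W^{1,2}(\mathbb R^d))$. There are an amplitude $\alpha\ge0$ and a constant $M$ such that, with $a=1+|\mathrm DU|^{p-2}+|\alpha\mathrm Dz|^{p-2}$,*

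$$\max_t\|z(t)\|^2+\iint a|\mathrm Dz|^2\le M. \tag{4.3}$$

*Moreover, on every subinterval $I=[t_0,t_1]$,*

$$\Big|(z,\phi)\big|_{t_0}^{t_1}-\int_I(z,\phi_t)\,\mathrm dt\Big|\le M\int_I\!\int a|\mathrm Dz||\mathrm D\phi|+M\int_I\|\nabla\phi\|_{L^\infty}\,\mathrm dt \tag{4.4}$$

*for all smooth solenoidal $\phi$ with spatial support in $B(0,6)$.*

Write $\mathcal D(I)=\int_I\int a|\mathrm Dz|^2$. By (4.3), $\iint|\alpha\mathrm Dz|^p\le M\alpha^2$. Hölder's inequality then gives

$$\int_I\int_{B(0,6)}|\alpha\mathrm Dz|^{p-2}\le C(|I|\alpha^{p-2})^{2/p}.$$

So if $|\nabla\phi|\le L$, the right-hand side of (4.4) is at most

$$C\,\mathcal D(I)^{\frac12}\Big[L|I|^{\frac12}+L(|I|\alpha^{p-2})^{\frac1p}+\Big(\int_I\!\int|\mathrm DU|^{p-2}|\mathrm D\phi|^2\Big)^{\frac12}\Big]+CL|I|. \tag{4.5}$$

We consider two regimes, in which the clutch is free or locked:

$$\text{(F)}\quad\tau\alpha^{p-2}\le\kappa^{2p},\ \ G_1=R_1;\qquad\qquad\text{(L)}\quad\tau\alpha^{p-2}=\eta^{2p},\ \ G_1=B_1 .$$

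Let $\iota_i=\int_{G_i}|(x-c_i)^\perp|^2\,\mathrm dx$. The mean angular velocity of $z$ on $G_i$ is

$$y_i(t)=\iota_i^{-1}\int_{G_i}z\cdot(x-c_i)^\perp\,\mathrm dx .$$

**Lemma 4.3** *Let $U$ be a step on $I$, and let Assumption 1 hold in regime (F) or (L). Then*

$$\frac1\tau\int_{I'}|b_0y_0-b_1y_1|\,\mathrm dt\le C\big(\mathcal D(I)^{1/2}+N^{-1}\big).$$

Proof. We first argue at a fixed time. For $G\in\{F,G_0,G_1\}$, let $\rho_G$ be the $L^2(G^\circ)$ projection of $z$ onto the infinitesimal rigid motions. Put $X=\sum_G\|\mathrm Dz\|_{L^2(G^\circ)}$. The inequalities of Korn and Sobolev give

$$\|z-\rho_G\|_{L^4(G^\circ)}\le CNX.$$

Indeed, $G_0^\circ$ and $G_1^\circ$ are balls or shells of uniformly Lipschitz shape, and the factor $N$ covers the scaling of $F^\circ$. Scaling also gives

$$\|\rho_F\|_{L^\infty(F)}\le CN^{-d/2}\|z\|\le C/N. \tag{4.6}$$

Consider a rod whose ends lie in $G$ and $\tilde G$. Since $\partial_\ell(\xi\cdot z)=\xi\cdot(\mathrm Dz)\xi$, the means of $\xi\cdot z$ over the two ends of $Z'$ differ by at most $C\eta^{-(d-1)/2}\|\mathrm Dz\|_{L^2(Z')}$. For a rigid motion $\rho$, the function $\xi\cdot\rho$ is affine and constant along the rod. Its mean over either end is therefore $\xi\cdot\rho(P)$. The ends have measure at least $c\eta^{d-1}$, so

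$$|\xi\cdot(\rho_G-\rho_{\tilde G})(P)|\le CY,\qquad Y:=\eta^{-\frac{d-1}2}\sum_{\rm rods}\|\mathrm Dz\|_{L^2(Z')}+N\eta^{-\frac{d-1}4}X. \tag{4.7}$$

In the plane $x_3=0$, the in-plane part of $\rho_{G_i}$ has the form $v_i+\tilde y_i(x-c_i)^\perp$. By symmetry, $\tilde y_i$ is the mean angular velocity of $z$ on $G_i^\circ$. Hence $|\tilde y_i-y_i|\le C\delta^{1/2}$.

On the two anchors of $G_i$ we have $\xi\cdot\rho_{G_i}=\xi\cdot v_i$. Their directions span the plane, so (4.6) and (4.7) give $|v_i|\le C(Y+1/N)$. On the drive rod, $\xi\cdot\rho_{G_i}=\xi\cdot v_i-\xi_1b_i\tilde y_i$. Using (4.7) again, we obtain

$$|b_0y_0-b_1y_1|\le C(Y+1/N).$$

It remains to average $Y$ in time. Lemma 4.1 and the identity $\tau\lambda^{p-2}=\eta^{1-d}$ give

$$\frac1\tau\int_{I'}\|\mathrm Dz\|_{L^2(Z')}\le C\eta^{\frac{d-1}2}\mathcal D(I)^{\frac12},\qquad
\frac1\tau\int_{I'}\|\mathrm Dz\|_{L^2(\mathcal B)}\le C\delta^{-\frac{3(p-2)}2}\eta^{\frac{d-1}2}.$$

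Thus the rods contribute $C\mathcal D(I)^{1/2}$. The set $\mathcal B$ contributes at most $CN\delta^{-3(p-2)/2}\eta^{1/4}=CN\delta^3\le C/N$. This completes the proof in regime (F).

In regime (L), the quantity $X$ also involves the clutch. Here we use the nonlinear part of (4.3):

$$\frac1\tau\int_{I'}\|\mathrm Dz\|_{L^2(\Lambda)}\le C\kappa^{\frac12-\frac1p}\Big(\frac1\tau\iint|\mathrm Dz|^p\Big)^{\frac1p}\le C\eta^3(\tau\alpha^{p-2})^{-\frac1p}=C\eta .$$

The resulting contribution is at most $CN\eta^{1/2}\le C/N$. $\square$

Define a path of unit vectors in $L^2$ by

$$E(s)=W[\omega(s)],\qquad\omega(s)=\frac{(\cos s,\sin s)}{(\iota_0\cos^2s+\iota_1\sin^2s)^{1/2}} .$$

It satisfies $E(0)=E_{R_0}$, $E(\pi/2)=E_{G_1}$ and $E(\pi)=-E_{R_0}$.

**Proposition 4.4** *Let $U$ be a sweep from $s'$ to $s''$ on $[t',t'']$, and let Assumption 1 hold in regime (F) or (L). Then*

$$\big|(z(t''),E(s''))-(z(t'),E(s'))\big|\le CN^{-1/2}.$$

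Proof. Consider one step, with interval $I$ and angle $s_*$. Let $s(t)$ run smoothly through the corresponding part of the angle interval, with $\dot s$ supported in $I'$ and $|\dot s|\le C/(N\tau)$. We apply (4.4) to $\phi(t)=\phi[\omega(s(t))]$.

Since $|s-s_*|\le C/N$, we have $|b_0\omega_0(s)-b_1\omega_1(s)|\le C/N$. Lemmas 4.1 and 4.2 yield

$$\int_I\!\int|\mathrm DU|^{p-2}|\mathrm D\phi|^2\le C\tau\lambda^{p-2}\eta^{d-1}N^{-2}=CN^{-2}.$$

In both regimes, $\Gamma\tau^{1/2}\le\kappa$ and $\Gamma(\tau\alpha^{p-2})^{1/p}\le\eta$. Hence (4.5) is at most $C(N^{-1}\mathcal D(I)^{1/2}+N^{-2})$.

Next we estimate $(z,\phi_t)$. Differentiating $\iota_0\omega_0^2+\iota_1\omega_1^2=1$ shows that $(\iota_0\omega_0',\iota_1\omega_1')$ is a bounded multiple of $(\sin s,-\cos s)$. Therefore

$$|(z,E'(s))|=|\iota_0\omega_0'y_0+\iota_1\omega_1'y_1|\le C|b_0y_0-b_1y_1|+C/N .$$

Since $\phi_t=\dot s\,\phi[\omega'(s)]$, Lemma 4.2(a) and Lemma 4.3 give

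$$\int_I|(z,\phi_t)|\,\mathrm dt\le C\big(N^{-1}\mathcal D(I)^{1/2}+N^{-2}\big).$$

Replacing $\phi$ by $E(s)$ at the two endpoints of $I$ costs a further $CN^{-2}$. Finally we sum over the $N$ steps and use $\sum_I\mathcal D(I)^{1/2}\le(NM)^{1/2}$. $\square$

## 5 Non-differentiability of the control-to-state mapping

**Assumption 2** *The state $\tilde u=S(\tilde f)$ satisfies $\nabla\tilde u\in L^\infty(Q)$ and is of class $C^2$ near a point $(x_*,t_*)\in Q$.*

For $u_0=0$ one may take $\tilde f=0$ and any point of $Q$. We translate so that $x_*=0$.

### 5.1 Construction of the control

Let $k_0$ be a large integer. At *level* $k\ge k_0$ we use the parameters (4.1) with $N=N_k=k^4$, and we mark them with the index $k$. The levels $2^nk_0$, $n\ge1$, are called *slow* and have $\tau_k=\kappa_k^4$. All other levels are *fast* and have $\tau_k=\kappa_k^{4+2p}$. Put

$$t_k^\pm=t_*\pm\sum_{i\ge k}N_i\tau_ir_i^2 .$$

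Level $k$ occupies the two intervals $[t_k^-,t_{k+1}^-]$ and $[t_{k+1}^+,t_k^+]$. On them we define

$$U(x,t)=r_k\,\hat U\big(x/r_k,\ (t-t_*)/r_k^2\big), \tag{5.1}$$

where $\hat U$ is the following sweep:

- on the first interval, from $0$ to $\pi/2$;
- on the second interval, from $\pi/2$ to $0$ if $k$ is fast, and from $\pi/2$ to $\pi$ if $k$ is slow.

At all other times $U=0$. Let $\bar u=\tilde u+U$.

**Lemma 5.1** *Let $k_0$ be large, depending on $\vartheta$. Then $U$ is continuous, compactly supported in $Q$, and smooth outside $(x_*,t_*)$. There is $m=m(p)$ such that*

$$|\nabla\bar u(x,t)|\le C\big(1+\big|\log(|x-x_*|+|t-t_*|)\big|\big)^m. \tag{5.2}$$

*Moreover, $\bar u=S(\bar f)$ for a control with*

$$\begin{aligned}
\bar f-\tilde f&\in L^q(Q)&&\text{for }1<q<d+2,\\
\bar f-\tilde f&\in C([0,T];L^q(\Omega))&&\text{for }1<q<d,\\
\partial_t(\bar f-\tilde f)&\in L^q(0,T;W^{-1,q}(\Omega))&&\text{for }1<q<(d+2)/2 .
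\end{aligned}\tag{5.3}$$

*Each of these norms tends to zero as $k_0\to\infty$. The norm $\|\bar u\|_{L^\infty}$ and the constant $M_0$ in (2.5) are bounded independently of $\vartheta$ and $k_0$.*

Proof. At level $k$, the field $U$ is supported in $\{|x|\le2k^4r_k,\ |t-t_*|\le r_k^2\}$. By (4.1), (4.2) and (5.1), $U=\nabla^\perp\Xi$ with

$$|\partial_t^i\nabla^j\Xi|\le k^mr_k^{2-j-2i}\qquad(i\le2,\ j\le3).$$

Here $m$ depends only on $p$ and may grow from line to line. Constants are absorbed by taking $k_0$ large. This proves the claims on $U$ and (5.2). It also gives $\|U\|_{L^\infty}+\|\nabla U\|_{L^2(L^3)}\le1$ and $U_t\in L^2(Q)$.

Let $\mathbb J$ be the matrix of $x\mapsto x^\perp$, and put

$$\bar f=\tilde f+\operatorname{div}\mathcal G,\qquad\mathcal G=\Xi_t\,\mathbb J-\sigma(\mathrm D\bar u)+\sigma(\mathrm D\tilde u)+\bar u\otimes\bar u-\tilde u\otimes\tilde u .$$

The tensor $\mathcal G$ is $C^1$ outside $(x_*,t_*)$. At level $k$ it is supported in the set above and satisfies

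$$|\mathcal G|+r_k|\nabla\mathcal G|+r_k^2|\mathcal G_t|\le k^m .$$

So level $k$ contributes to the $q$-th powers of the three norms in (5.3) at most a power of $k$ times $r_k^{d+2-q}$, $r_k^{d-q}$ and $r_k^{d+2-2q}$, respectively. These bounds are summable in the stated ranges. There is no jump at $t_*$, because $\mathcal G(t)\to0$ in $L^q(\Omega)$ as $t\to t_*$.

By construction $\bar u$ is a weak solution for $\bar f$, and Lemma 2.1 gives the remaining claims. $\square$

### 5.2 Oscillation of the difference quotients

Define $\alpha_k$ and $\varepsilon_k$ by

$$\kappa_k^4\,\alpha_k^{p-2}=\eta_k^{2p},\qquad\varepsilon_k=\alpha_k\,r_k^{(d+2)/2}.$$

Both $\alpha_k$ and $\kappa_k$ are powers of $k$. So $\varepsilon_k\to0$, and for large $k_0$ and all $k\ge k_0$,

$$\varepsilon_{k+1}\le\varepsilon_k\le1,\qquad(\varepsilon_{2k}/\varepsilon_k)^{p-2}\le\kappa_k^{2p},\qquad r_k^2\alpha_k\le1. \tag{5.4}$$

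**Lemma 5.2** *Let $h\in L^2(Q)$ vanish for $t>t_{k_0}^-$, with $\|h\|_{L^1(L^2)}\le1$. Let $j=2^nk_0$, $n\ge1$, and let $z=(S(\bar f+\varepsilon_jh)-\bar u)/\varepsilon_j$. Then $X_k^\pm=(z(t_k^\pm),E_{R_k})$ satisfies*

$$\big|X_{k_0}^+-(-1)^nX_{k_0}^-\big|\le2M_0\|E_{B_0}-E_{H_0}\|+C/k_0,$$

*where $C$ is independent of $n$, $h$ and $k_0$.*

Proof. *Rescaling.* For $k_0\le k\le j$, put

$$\hat z(\hat x,\hat t)=r_k^{d/2}z(r_k\hat x,\ t_*+r_k^2\hat t\,),$$

and rescale $U$ on all of $[t_k^-,t_k^+]$ as in (5.1). Then $\mathrm DU=\mathrm D\hat U$ and $\varepsilon_j\mathrm Dz=\alpha\,\mathrm D\hat z$, where

$$\alpha=\varepsilon_jr_k^{-(d+2)/2}=\alpha_k\,\varepsilon_j/\varepsilon_k\le\alpha_k .$$

We check Assumption 1 on the rescaled interval. Since $\mathrm D\tilde u$ is bounded, the weights $a$ and $a_{\varepsilon_j}$ are comparable. Both terms on the left of (2.5) are invariant under the rescaling, which gives (4.3).

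For (4.4), test (2.4) with $r_k^{-d/2}\phi(x/r_k,(t-t_*)/r_k^2)$. The stress gives the first term on the right of (4.4). The convective terms contribute at most

$$C\big(r_k\|\bar u\|_{L^\infty}M_0+r_k^2\alpha M_0^2\big)\int\|\nabla\phi\|_{L^\infty}\,\mathrm d\hat t .$$

So Assumption 1 holds with $M$ independent of $k$, $j$ and $k_0$.

*Levels $k<j$.* These are in regime (F). If $k$ is fast, then $\tau_k\alpha^{p-2}\le\kappa_k^{2p}\eta_k^{2p}$. If $k$ is slow, then $j\ge2k$, and (5.4) gives the same bound. Put $\varsigma_k=1$ for fast levels and $\varsigma_k=-1$ for slow levels. Proposition 4.4 yields

$$|X_{k+1}^--X_k^-|+|X_k^+-\varsigma_kX_{k+1}^+|\le Ck^{-2}. \tag{5.5}$$

*Level $j$.* Here $\tau_j\alpha^{p-2}=\eta_j^{2p}$, which is regime (L). Proposition 4.4 yields

$$\big|(z(t_{j+1}^-),E_{B_{j+1}})-X_j^-\big|+\big|X_j^++(z(t_{j+1}^+),E_{B_{j+1}})\big|\le Cj^{-2}. \tag{5.6}$$

*Levels beyond $j$.* During $[t_{j+1}^-,t_{j+1}^+]$, the field $U$ vanishes on the hub $H_{j+1}$. At level $j+1$, this hub has the role of $H_0$. The later levels are supported in $\{x_1\le5r_{j+2}\}$, whereas $H_{j+1}\subset\{x_1>6r_{j+2}\}$.

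In the variables of level $j$, this time interval has length

$$2\sum_{i>j}N_i\tau_i4^{j-i}\le N_j\tau_j,$$

and the hub is $H_1$. A radial cut-off of $E_{H_1}$ gives a solenoidal $\phi\in C_c^\infty(H_1)$ with $\|\phi-E_{H_1}\|\le C\delta_j^{1/2}$ and $|\nabla\phi|\le C/\delta_j$. For this time-independent field, the term with $\mathrm DU$ in (4.5) vanishes. The other terms are at most

$$C\delta_j^{-1}\big((N_j\tau_j)^{1/2}+N_j^{1/p}\eta_j^2\big)\le Cj^{-2}.$$

Hence

$$\big|\big(z(t_{j+1}^+)-z(t_{j+1}^-),\,E_{H_{j+1}}\big)\big|\le Cj^{-2}. \tag{5.7}$$

Since $\|z(t)\|\le M_0$, estimates (5.6) and (5.7) give

$$|X_j^++X_j^-|\le2M_0\|E_{B_0}-E_{H_0}\|+Cj^{-2}.$$

Now add (5.5) for $k_0\le k<j$. Exactly $n-1$ of these levels are slow, so the total sign is $(-1)^n$. $\square$

**Theorem 5.3** *Let $d\in\{2,3\}$ and $p>2$, with $p\ge11/5$ if $d=3$. Let $\sigma$ be as in Section 2, and let Assumption 2 hold. Then there are a control $\bar f\in L^2(Q)$ and solenoidal fields $g,h\in C_c^\infty(Q)$ such that the quotients $z_\varepsilon=(S(\bar f+\varepsilon h)-S(\bar f))/\varepsilon$ satisfy*

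$$\liminf_{\varepsilon\downarrow0}\int_Qz_\varepsilon\cdot g\le-\frac12,\qquad\limsup_{\varepsilon\downarrow0}\int_Qz_\varepsilon\cdot g\ge\frac12. \tag{5.8}$$

*The control satisfies (5.3), and any finite number of those norms can be made arbitrarily small. The state $\bar u=S(\bar f)$ differs from $\tilde u$ by a continuous, compactly supported field that is smooth outside $(x_*,t_*)$. It satisfies (5.2), and hence $\exp(|\mathrm D\bar u|^\beta)\in L^1(Q)$ for $0<\beta<1/m$.*

Proof. First choose $\vartheta$ with $2M_0\|E_{B_0}-E_{H_0}\|\le1/8$. This is possible because $M_0$ does not depend on $\vartheta$. Then choose $k_0$ so large that Lemma 5.1 gives the required smallness and the bound in Lemma 5.2 is at most $1/4$.

Fix a solenoidal $\phi_0\in C_c^\infty(\Omega)$ with $\|\phi_0\|=1$ and $M_0\|\phi_0-E_{R_{k_0}}\|\le1/16$. For small $\varrho>0$, let $\theta_-$ and $\theta_+$ be smooth non-negative functions with integral one, compactly supported in $(t_{k_0}^--\varrho,t_{k_0}^-)$ and $(t_{k_0}^+,t_{k_0}^++\varrho)$, respectively. Put $h=\theta_-\phi_0$ and $g=\theta_+\phi_0$.

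By Lemma 2.1, $z_\varepsilon$ vanishes up to the time $t_{k_0}^--\varrho$. For $\varepsilon\le1$, the weight $a_\varepsilon$ is bounded in $L^{p/(p-2)}(Q)$, uniformly in $\varrho$. So if we test (2.4) with $\phi_0$ on an interval of length at most $\varrho$, the stress and the convective terms contribute $O(\varrho^{1/p})$. Thus, uniformly in $\varepsilon\le1$,

$$(z_\varepsilon(t_{k_0}^-),\phi_0)=1+O(\varrho^{1/p}),\qquad\int_Qz_\varepsilon\cdot g=(z_\varepsilon(t_{k_0}^+),\phi_0)+O(\varrho^{1/p}).$$

For $\varepsilon=\varepsilon_{2^nk_0}$, Lemma 5.2 now gives

$$\Big|\int_Qz_\varepsilon\cdot g-(-1)^n\Big|\le\frac14+\frac2{16}+C\varrho^{1/p}.$$

For small $\varrho$ the right-hand side is at most $1/2$, for all $n$. This proves (5.8). $\square$

### 5.3 Consequences for the control problem

**Corollary 5.4** *Let $u_0\in V\cap C^2(\bar\Omega)$ and $2\le q<d+2$. The controls $\bar f\in L^q(Q)$ for which (5.8) holds with some $g,h\in C_c^\infty(Q)$ are dense in $L^q(Q)$.*

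Proof. Let $f\in L^q(Q)$, and let $T'>0$ be small. On $(0,T')$, the constant state $\tilde u=u_0$ belongs to the bounded control $\tilde f=-\operatorname{div}\sigma(\mathrm Du_0)+(u_0\cdot\nabla)u_0$. Define a control-to-state mapping on $(0,T')$ by extending controls by $f$, applying $S$, and restricting the state. Theorem 5.3 applies to this mapping. Extend the resulting $\bar f$ by $f$, and extend $g$ and $h$ by zero. Then (5.8) holds on $Q$. Moreover, $\|\bar f-f\|_{L^q(Q)}$ is small if $T'$ and the perturbation in (5.3) are small. $\square$

**Corollary 5.5** *In the situation of Theorem 5.3 there is $u_d\in C_c^\infty(Q)$ such that the reduced cost $f\mapsto J(S(f),f)$ has no one-sided derivative at $\bar f$ in the direction $h$.*

Proof. The difference quotient of the cost equals

$$\int_Q(\bar u-u_d)\cdot z_\varepsilon+\gamma\int_Q\bar f\cdot h+O(\varepsilon).$$

Since $z_\varepsilon$ is bounded in $L^2(Q)$, (5.8) shows that this has no limit for $u_d=-Kg$ with $K$ large. $\square$

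**Corollary 5.6** *The control in Theorem 5.3 can be chosen so that both (2.2) and (2.3) have non-zero finite-energy solutions with zero right-hand side.*

Proof. Apply Lemma 2.2 to $\varepsilon_{2^nk_0}$, separately for even and odd $n$. This gives two solutions of (2.2) with the same $h$. They are distinct, because their integrals against $g$ have opposite signs. Their difference is the required solution.

For $l>k_0$, the coefficients of (2.3) are bounded on $(0,t_l^-)$. Let $w_l$ solve the homogeneous adjoint equation there with $w_l(t_l^-)=E_{R_l}$, and put $w_l=0$ at later times. As in Lemma 2.1, the energies of the $w_l$ are uniformly bounded.

On a level $k<l$, rescale $w_l$ as in Lemma 5.2 and reverse time. The flow becomes a sweep from $\pi/2$ to $0$. The convective terms carry the bounded factor $r_k\|\bar u\|_{L^\infty}+r_k^2\|\nabla\bar u(t)\|_{L^\infty}$. So Assumption 1 holds with $\alpha=0$ and a uniform $M$. For large $k_0$, Proposition 4.4 gives

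$$(w_l(t_{k_0}^-),E_{R_{k_0}})\ge1-C/k_0\ge1/2 .$$

Let $w$ be a weak limit of a subsequence. The time derivatives are bounded in $L^2(0,t_{k_0}^-;V')$, so this inequality passes to $w$, and $w\ne0$. In the weak formulation for $w_l$, the only data term is $(E_{R_l},\phi(t_l^-))$. It tends to zero because $|R_l|\to0$. Hence $w$ is a finite-energy solution of (2.3) with zero right-hand side. $\square$

## 6 Concluding remarks

### 6.1 The control space

Kaplický's planar gradient bound, as used in [18], requires $f\in L^\infty(L^q)$ and $f_t\in L^q(W^{-1,q})$ for some $q>2$. Take $u_0=0$ and $\tilde f=0$. For $d=3$, the control of Theorem 5.3 has this regularity for every $q<5/2$. In three dimensions, these conditions therefore imply neither a gradient bound nor differentiability.

For $d=2$, the same control has this regularity for every $q\in(1,2)$, and it lies in $L^q(Q)$ for every $q<4$. So for $p>2$, the space $F^s$ in the differentiability result of [18] cannot be replaced by $L^2(Q)$.

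The exponent $d+2$ is critical for the scaling (5.1), and our construction does not reach bounded or smooth controls. By Theorem 3.2, a counterexample with such a control would require a solution whose gradient is unbounded despite the regular force.

### 6.2 The integrability threshold

Consider the exponents $\beta>0$ for which $\exp(|\mathrm D\bar u|^\beta)\in L^1(Q)$ implies differentiability of $S$ at $\bar f$, for all data. Theorems 3.2 and 5.3 show that their infimum is positive and at most $p-2$. The parameters (4.1) were not optimized, and the exact value remains open.

## References

[1] N. Arada. Optimal control of evolutionary quasi-Newtonian fluids. *SIAM J. Control Optim.*, 52(5):3401–3436, 2014.

[2] M. Brokate and C. Christof. Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. arXiv:2503.17740, 2025.

[3] M. Bulíček, P. Kaplický, and D. Pražák. Time regularity of flows of non-Newtonian fluids with critical power-law growth. arXiv:1802.10053, 2018.

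[4] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.*, 170:211–245, 2003.

[5] E. Casas and L. A. Fernández. Distributed control of systems governed by a general class of quasilinear elliptic equations. *J. Differential Equations*, 104(1):20–47, 1993.

[6] E. Casas, L. A. Fernández, and J. Yong. Optimal control of quasilinear parabolic equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 125(3):545–565, 1995.

[7] Y. Giga. Domains of fractional powers of the Stokes operator in $L_r$ spaces. *Arch. Ration. Mech. Anal.*, 89:251–265, 1985.

[8] Y. Giga and H. Sohr. Abstract $L^p$ estimates for the Cauchy problem with applications to the Navier–Stokes equations in exterior domains. *J. Funct. Anal.*, 102:72–94, 1991.

[9] P. Kaplický. Regularity of flows of a non-Newtonian fluid subject to Dirichlet boundary conditions. *Z. Anal. Anwend.*, 24(3):467–486, 2005.

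[10] P. Kaplický and D. Pražák. Differentiability of the solution operator and the dimension of the attractor for certain power-law fluids. *J. Math. Anal. Appl.*, 326:75–87, 2007.

[11] O. A. Ladyzhenskaya. *The mathematical theory of viscous incompressible flow.* Gordon and Breach, New York, second edition, 1969.

[12] J.-L. Lions. *Quelques méthodes de résolution des problèmes aux limites non linéaires.* Dunod, Paris, 1969.

[13] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17:189–206, 1963.

[14] C. Mooney. Singularities of complex-valued solutions to linear parabolic equations. arXiv:1805.02419, 2018.

[15] J. Pérez Laraudogoitia. A beautiful supertask. *Mind*, 105:81–83, 1996.

[16] J. Simon. Compact sets in the space $L^p(0,T;B)$. *Ann. Mat. Pura Appl.*, 146:65–96, 1987.

[17] T. Slawig. Distributed control for a class of non-Newtonian fluids. *J. Differential Equations*, 219(1):116–143, 2005.

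[18] D. Wachsmuth and T. Roubíček. Optimal control of planar flow of incompressible non-Newtonian fluids. *Z. Anal. Anwend.*, 29(3):351–376, 2010. Section numbers refer to Preprint 11-2008, Institut für Mathematik, TU Berlin.

[19] V. V. Zhikov. Density of smooth functions in weighted Sobolev spaces. *Dokl. Math.*, 88:669–673, 2013.
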